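\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\K{\mathsf{K}}
\def\cC{\mathcal{C}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\hG{\hat{\mathcal{G}}}
\def\hZ{\hat{\mathcal{Z}}}
\def\hX{\hat{\mathcal{X}}}

\begin{document}

\title{Threshold Feedback Control for Multi-Antenna Beamforming: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmit beamforming relies on feedback of channel state information (CSI), and feedback has a price. In the model of Huang, Lau and Kim, the channel power is an uncontrolled Markov chain. The accuracy of transmit CSI is a stochastically monotone chain that feedback resets to one at a fixed price $\alpha$. Their main theorem states that, on a quantized state space, net throughput is maximized by a threshold policy whose threshold obeys an explicit lower bound. This paper proves the full theorem by one application of Brouwer's fixed point theorem and one telescoping sum. The proof uses no discounted problem, value iteration or recurrence assumption, and quotes no result from dynamic programming. It also shows that the same stationary policy is within $\alpha$ of the best expected total reward over every finite horizon. The argument extends to the continuous state space, given transition densities and finite expected rates. On the quantized state space it also extends to finite-rate feedback, provided that feedback attains at least the highest accuracy on the grid with positive probability.
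\end{abstract}

\section{Introduction}\label{Section:Intro}
A multi-antenna transmitter steers its beam using channel state information (CSI) sent back by the receiver. This information ages as the channel fades, and refreshing it consumes resources that could carry data. Huang, Lau and Kim \cite{HLK09} posed the choice of feedback instants as a control problem. The objective is \emph{net throughput}, the average rate less the average cost of feedback. Their main result \cite[Theorem~1]{HLK09} is that it is optimal to feed back exactly when the accuracy of transmit CSI is below a threshold depending on the channel power. Moreover, this threshold is no smaller than that of a myopic controller. The present paper gives a short direct proof of this result.

\subsection{Prior Works}
Feedback control is a relative of machine replacement, with the beamformer in the role of the deteriorating machine. The optimality of threshold rules for replacement under stochastic monotonicity goes back to Derman \cite{Derman63}; see also \cite{Kolesar66,Ross69}. Thresholds that depend on an uncontrolled environment are obtained for a discounted criterion in \cite{Ulukus12}.

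The proof in \cite{HLK09} takes the standard route of this literature, which has four stages. First, a discounted problem is introduced, and Bellman's equation and the convergence of value iteration are quoted from dynamic programming (DP). Second, the discounted value function is shown to be monotone by induction along value iteration. Third, the two actions are compared. Fourth, the discount factor is sent to one, which requires a further result linking the two criteria, such as that of \cite{Blackwell62}. The same route is taken for interference channels in \cite{HLK10}, and recently for partially observed restart problems in \cite{APZ26}. Discounting can be avoided by working with the average reward optimality equation with a constant gain \cite[Ch.~8]{Puterman94}. That equation need not have a solution here, because the theorem assumes nothing about the recurrence of the channel power.

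The ingredients used below have precedents. Federgruen and Schweitzer \cite{FS84} and Schweitzer \cite{Schweitzer87} solved undiscounted optimality equations by Brouwer's theorem. Measuring values relative to a reference state is the device of White \cite{White63}. Bounding value differences by the price of replacement, and verifying optimality by a telescoping sum, are classical (see e.g.\ \cite{Ross68,Ross69}). The observation that terms depending only on an uncontrolled state variable can be discarded is exploited by Bray \cite{Bray19} and by Dietterich, Trimponias and Chen \cite{DTC18} to accelerate computation and learning.

\subsection{Contributions and Organization}
The contribution is a combination of these ingredients that makes the DP theory unnecessary. The unknown is taken to be the \emph{loss} caused by outdated CSI, measured against perfect CSI at the same channel power. Feedback can always remove this loss at the price $\alpha$, so it is sought among the monotone functions with values in $[0,\alpha]$. These form a compact convex set, and a single fixed point supplies existence, boundedness and monotonicity together. In the resulting equation the usual constant gain is replaced by a function of the channel power. This does no harm, since every policy collects that term alike.

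Of the four stages above, only the one-step monotonicity observation and the comparison of two actions remain. The conclusion is also stronger than in \cite{HLK09}: over any finite horizon, no policy earns more than $\alpha$ above the threshold policy in expected total reward. Two extensions follow from the same argument. For the continuous state space with transition densities and finite expected rates, threshold optimality is proved without the Lipschitz hypothesis of \cite[Proposition~1]{HLK09}. For finite-rate feedback on the quantized state space, it is proved whenever feedback attains at least the highest grid accuracy with positive probability.

Sections~\ref{Section:System} and \ref{Section:Problem} recall the model and the control problem. Section~\ref{Section:Perfect} treats perfect feedback, Section~\ref{Section:Finite} treats finite-rate feedback, and Section~\ref{Section:Conclusion} concludes. The whole proof of the main theorem is in Appendices~\ref{App:Fixed} and \ref{App:Main}.

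{\bf Notation}: We write $(a)^+:=\max(a,0)$. The subscript $t$ indexes time slots, and a prime marks a value in the next slot.

\section{System Model}\label{Section:System}
We use the model of \cite{HLK09}. The controller observes the state $x=(g,z)\in\cX:=[0,\infty)\times[0,1]$. Here $g$ is the channel power, and the \emph{accuracy} $z$ is the squared cosine of the angle between the beamformer and the channel. With transmit SNR $P>0$, the rate in a slot is
\begin{equation}
r(g,z):=\log_2(1+Pgz).
\end{equation}
At the start of each slot the controller makes a decision $\mu\in\{0,1\}$. The decision $\mu=1$ triggers feedback, which costs $\alpha\in[0,\infty)$ and immediately raises the accuracy to one. The accuracy after the decision is therefore $\zeta=z$ if $\mu=0$ and $\zeta=1$ if $\mu=1$.

The dynamics are given by two transition probability density functions (PDFs), $\tilde f$ on $[0,\infty)$ and $\check f$ on $[0,1]$, each Borel measurable in its pair of arguments.

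\begin{assumption}\label{AS:Kernel}
Given all states and decisions up to slot $t$, the variables $g_{t+1}$ and $z_{t+1}$ are independent, with PDFs $\tilde f(\cdot\mid g_t)$ and $\check f(\cdot\mid\zeta_t)$.
\end{assumption}

This is the transition kernel \cite[(6), (7)]{HLK09} that defines the control problem. The Markov and Rayleigh fading assumptions of \cite{HLK09} enter the main theorem only through it. Note that the law of the sequence $\{g_t\}$ does not depend on the decisions.

\begin{assumption}[{\cite[Assumption~3]{HLK09}}]\label{AS:SD}
For each $c\in[0,1]$, the tail probability $\int_c^1\check f(\tau\mid z)\,d\tau$ is nondecreasing in $z\in[0,1]$.
\end{assumption}

Consequently, if $z'\sim\check f(\cdot\mid z)$ is generated by applying the inverse distribution function to one fixed uniform variable, then $z'$ is a nondecreasing function of $z$.

\section{Problem Formulation}\label{Section:Problem}
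The reward in one slot is
\begin{equation}\label{Eq:G}
G(g,z,\mu):=\begin{cases} r(g,z), & \mu=0,\\ r(g,1)-\alpha, & \mu=1.\end{cases}
\end{equation}
A \emph{policy} $\cP$ selects $\mu_t$, possibly at random, from the history $(x_0,\mu_0,\dots,x_t)$. This includes the stationary policies considered in \cite{HLK09}. For a given distribution of $x_0$, the expected total reward over $T$ slots and the net throughput are
\begin{equation}\label{Eq:J}
R_T(\cP):=\sum_{t=0}^{T-1}\E[G(x_t,\mu_t)],\qquad J(\cP):=\liminf_{T\to\infty}\frac{R_T(\cP)}{T}.
\end{equation}
A policy is \emph{optimal} if it maximizes $J$. Optimality is proved below by comparing $R_T$ uniformly in $T$, so it holds equally with $\limsup$ in \eqref{Eq:J}.

The \emph{threshold policy} with threshold function $y$ is the stationary policy
\begin{equation}\label{Eq:Policy}
\cP_y:\quad \mu=\begin{cases}0,& z\ge y(g),\\ 1,& z<y(g).\end{cases}
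\end{equation}

\section{Feedback Control Policy: Perfect Feedback Channel}\label{Section:Perfect}
This section first treats the quantized state space, which is the setting of the main theorem, and then the continuous one.

\subsection{State-Space Quantization}
As in \cite{HLK09}, split each of $[0,\infty)$ and $[0,1]$ into finitely many intervals and pick a grid point in each interval. Let $\hG$ and $\hZ$ be the two sets of grid points. Let $\mathcal{Q}_g$ and $\mathcal{Q}_z$ be the nondecreasing maps that send a point to the grid point of its interval. The discrete problem has the state space $\hX:=\hG\times\hZ$ and the reward \eqref{Eq:G}. Its next state is $(\mathcal{Q}_g(g'),\mathcal{Q}_z(z'))$, with $(g',z')$ drawn as in Assumption~\ref{AS:Kernel}. These are the transition probabilities \cite[(12), (13)]{HLK09}. The grid $\hZ$ may or may not contain $1$.

\subsection{Policy for Discrete State Space}
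For $u:\hX\to\mathbb{R}$, $g\in\hG$ and $z\in[0,1]$, define
\begin{equation}\label{Eq:K}
(\K u)(g,z):=\E\big[u(\mathcal{Q}_g(g'),\mathcal{Q}_z(z'))\big],\qquad W_u:=r-\K u,
\end{equation}
where $g'\sim\tilde f(\cdot\mid g)$ and $z'\sim\check f(\cdot\mid z)$ are independent. If $u$ is viewed as a loss, then $W_u$ is the present rate less the expected loss in the next slot. The observation after Assumption~\ref{AS:SD} gives
\begin{equation}\label{Eq:Mono}
u\text{ nonincreasing in }z\ \Longrightarrow\ \K u\text{ nonincreasing in }z\ \Longrightarrow\ W_u\text{ nondecreasing in }z .
\end{equation}

\begin{lemma}\label{Lem:Fixed}
Under Assumptions~\ref{AS:Kernel} and \ref{AS:SD}, there is a function $u:\hX\to[0,\alpha]$, nonincreasing in $z$, such that
\begin{equation}\label{Eq:Fixed}
u(g,z)=\min\{\alpha,\ W_u(g,1)-W_u(g,z)\}\qquad\text{for all }(g,z)\in\hX .
\end{equation}
\end{lemma}
\begin{IEEEproof}
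Given in Appendix~\ref{App:Fixed}.
\end{IEEEproof}

The lemma leads directly to \cite[Theorem~1]{HLK09}, stated here with the additional estimate \eqref{Eq:Regret}.

\begin{theorem}\label{Theo:Main}
Consider the discrete problem under Assumptions~\ref{AS:Kernel} and \ref{AS:SD}. There is a function $y:\hG\to[0,1]$ with\footnote{The lower bound is read as $0$ when $g=0$.}
\begin{equation}\label{Eq:Bounds}
\left(\frac{2^{-\alpha}(1+Pg)-1}{Pg}\right)^{+}\le y(g)\le 1
\end{equation}
such that the threshold policy $\cP_y$ is optimal for every initial distribution. In fact, for every policy $\cP$ and every $T\geq 1$,
\begin{equation}\label{Eq:Regret}
R_T(\cP)\le R_T(\cP_y)+\alpha .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{App:Main}.
\end{IEEEproof}

The following remarks are not needed for the proof.
\begin{enumerate}
\item Optimal policies need not be unique, since decisions made with vanishing frequency may leave $J$ unchanged. The proof shows that this and ties are the only freedom. Put $\Delta(g,z):=W_u(g,1)-W_u(g,z)$. Departing from $\cP_y$ in state $x$ creates a slack of exactly $|\Delta(x)-\alpha|$ in \eqref{Eq:Step}. Hence an optimal policy departs from $\cP_y$ with vanishing expected frequency, except in states with $\Delta=\alpha$. For each $g>0$ there is at most one such state, because $\Delta(g,\cdot)$ is strictly decreasing.

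\item Optimality also holds for time averages without expectations. The variables $u(x_{t+1})-\E[u(x_{t+1})\mid x_t,\mu_t]$ are bounded martingale differences, so their averages tend to zero almost surely. By \eqref{Eq:Step}, every policy then satisfies
\[
\frac1T\sum_{t<T}G(x_t,\mu_t)\le\frac1T\sum_{t<T}W_u(g_t,1)+o(1)\quad\text{almost surely},
\]
with equality for $\cP_y$.

\item Brouwer's theorem is only the quickest way to Lemma~\ref{Lem:Fixed}, and the following elementary argument can replace it. Let $\Phi u$ be the right side of \eqref{Eq:Fixed}. Let $\Phi$ act on the functions $\hG\times(\hZ\cup\{1\})\to[0,\alpha]$ that are nonincreasing in $z$ and vanish at $z=1$, with the norm $\|d\|:=\max_{g,a,b}|d(g,a)-d(g,b)|$. For $d=u-v$ and fixed $g$, the numbers $(\K d)(g,z)-(\K d)(g,1)$ lie in an interval of length $\|d\|$ containing $0$. Each $(\Phi u-\Phi v)(g,z)$ lies between $0$ and the corresponding number, so $\|\Phi u-\Phi v\|\le\|u-v\|$. Thus $\beta\Phi$ is a contraction for $0<\beta<1$, and any limit point of its fixed points as $\beta\to1$ is fixed by $\Phi$.
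\end{enumerate}

\subsection{Policy for Continuous State Space}
In \cite[Proposition~1]{HLK09}, the continuous problem is approached through finer and finer grids, assuming Lipschitz continuous transition PDFs. Equation \eqref{Eq:Fixed} can instead be solved on $\cX$ itself, and no continuity of the PDFs is needed.

\begin{proposition}\label{Prop:Cont}
Consider the problem on $\cX$ under Assumptions~\ref{AS:Kernel} and \ref{AS:SD}. There is a Borel function $y:[0,\infty)\to[0,1]$ that satisfies \eqref{Eq:Bounds} and has the following property. For every initial distribution such that $\E[r(g_t,1)]<\infty$ for all $t$, the policy $\cP_y$ is optimal, and $R_T(\cP)\le R_T(\cP_y)+2\alpha$ for all $\cP$ and $T$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{App:Cont}.
\end{IEEEproof}

The integrability condition only makes $R_T$ finite. It holds for the stationary Rayleigh channel of \cite{HLK09}, where each $g_t$ is chi-square distributed.

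\section{Feedback Control Policy: Finite-Rate Feedback Channel}\label{Section:Finite}
When the beamformer is selected from a finite codebook, feedback yields a random accuracy $\epsilon\in[0,1]$ with a fixed distribution. Following \cite[(8), (9)]{HLK09}, the decision $\mu=1$ now earns $\E_\epsilon[r(g,\epsilon)]-\alpha$, and the next accuracy has the PDF $\E_\epsilon[\check f(\cdot\mid\epsilon)]$. The rest of the model is unchanged.

\begin{proposition}\label{Prop:Finite}
Consider the discrete problem with this modification, under Assumption~\ref{AS:SD}. Suppose that $p:=\Pr(\epsilon\ge\max\hZ)>0$, and let $\rho:=\max_{g\in\hG}r(g,1)$. Then there is a function $y:\hG\to[0,1]$ such that, for every initial distribution, $\cP_y$ is optimal and $R_T(\cP)\le R_T(\cP_y)+(\alpha+\rho)/p$ for all $\cP$ and $T$.
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{App:Finite}.
\end{IEEEproof}

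An isotropic channel direction falls in any neighborhood of a codeword with positive probability. Hence $p>0$ for every codebook as long as the top grid point is below one, and the threshold structure in \cite[Corollary~2]{HLK09} is recovered for such grids. The case $p=0$ is not treated, and the lower bound in \eqref{Eq:Bounds} is not claimed for finite-rate feedback.

\section{Conclusion}\label{Section:Conclusion}
The threshold theorem of \cite{HLK09} rests on three facts. The accuracy evolves monotonically, the loss from outdated CSI is capped by the feedback price, and the channel power is beyond the controller's influence. The first two give a monotone solution of one fixed point equation. The third turns that equation into a comparison of policies over every horizon. Whether the threshold increases with the channel power, as observed numerically in \cite{HLK09}, is not addressed by this argument.

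\appendices

\section{Proof of Lemma~\ref{Lem:Fixed}}\label{App:Fixed}
Brouwer's theorem \cite{Brouwer11} states that a continuous map of a nonempty compact convex subset of $\mathbb{R}^n$ into itself has a fixed point. The functions $u:\hX\to[0,\alpha]$ that are nonincreasing in $z$ form such a set $\cC$. Let $\Phi u$ be the right side of \eqref{Eq:Fixed}. The map $\Phi$ is continuous because $W_u$ is affine in $u$. For $u\in\cC$, \eqref{Eq:Mono} shows that $W_u(g,1)-W_u(g,z)$ is nonnegative and nonincreasing in $z$, so $\Phi u\in\cC$. Hence $\Phi$ has a fixed point in $\cC$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{Theo:Main}}\label{App:Main}
\emph{The threshold.} Take $u$ from Lemma~\ref{Lem:Fixed}, write $W=W_u$, and set
\[
y(g):=\min\{z\in\hZ\cup\{1\}:\ W(g,z)\ge W(g,1)-\alpha\}.
\]
The set contains $1$, so $y(g)\in[0,1]$. Since $\K u$ is nonincreasing in $z$,
\begin{equation}\label{Eq:Myopic}
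r(g,1)-r(g,y(g))\le W(g,1)-W(g,y(g))\le\alpha .
\end{equation}
Thus $1+Pg\,y(g)\ge2^{-\alpha}(1+Pg)$, which gives \eqref{Eq:Bounds}.

\emph{Optimality.} By \eqref{Eq:G} and \eqref{Eq:K}, the quantity $G(x_t,\mu_t)-\E[u(x_{t+1})\mid x_t,\mu_t]$ equals $W(g_t,z_t)$ if $\mu_t=0$ and $W(g_t,1)-\alpha$ if $\mu_t=1$. By \eqref{Eq:Fixed}, the larger of these two numbers is $W(g_t,1)-u(x_t)$. The policy $\cP_y$ selects the larger one, because $W$ is nondecreasing in $z$. So every policy satisfies
\begin{equation}\label{Eq:Step}
G(x_t,\mu_t)\le W(g_t,1)-u(x_t)+\E[u(x_{t+1})\mid x_t,\mu_t],
\end{equation}
with equality for $\cP_y$. Taking expectations and summing over $t$ gives
\begin{equation}\label{Eq:Sum}
R_T(\cP)\le\sum_{t=0}^{T-1}\E[W(g_t,1)]-\E[u(x_0)]+\E[u(x_T)],
\end{equation}
again with equality for $\cP_y$. The first two terms on the right are the same for all policies, since the decisions do not affect the law of $g_t$. The last term lies in $[0,\alpha]$. This proves \eqref{Eq:Regret}, and dividing by $T$ gives $J(\cP)\le J(\cP_y)$. \hfill$\blacksquare$

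\section{Proof of Proposition~\ref{Prop:Cont}}\label{App:Cont}
We use Schauder's theorem \cite{Schauder30}: a continuous map of a nonempty closed convex subset of a Banach space into a compact subset of that set has a fixed point. Define $\K$, $W_u$ and $\Phi$ on $\cX$ as before, omitting the quantizers. Then \eqref{Eq:Mono} still holds for bounded Borel $u$.

\emph{The fixed point.} Let $H:=L^2(\cX,e^{-g}\,dg\,dz)$. Let $\cC\subset H$ consist of the elements having a Borel representative that takes values in $[0,\alpha]$ and is nonincreasing in $z$. This set is nonempty, bounded and convex. It is closed, because a convergent sequence has an almost everywhere convergent subsequence, and the pointwise upper limit of its representatives is again such a representative. Hence $\cC$ is weakly sequentially compact. Since the transitions have densities, $\K u$ is defined at every point and does not depend on the representative of $u$. As in Appendix~\ref{App:Fixed}, $\Phi$ maps $\cC$ into $\cC$.

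Let $u_k\to u$ weakly in $\cC$. Then $\int(u_k-u)q\,dg\,dz\to0$ for every bounded measurable $q$ of bounded support. Such $q$ are dense in $L^1(dg\,dz)$ and $|u_k-u|\le\alpha$, so the same holds for every integrable $q$. In particular $\K u_k\to\K u$ pointwise, and $\Phi u_k\to\Phi u$ in the norm of $H$ by bounded convergence. Therefore $\Phi$ is continuous and $\Phi(\cC)$ is compact, so $\Phi$ has a fixed point $u$. Choosing the everywhere defined function $\Phi u$ as its representative makes \eqref{Eq:Fixed} hold at every point of $\cX$.

\emph{The threshold.} Put $\Delta(g,z):=W_u(g,1)-W_u(g,z)$, and let $y(g)$ be the Lebesgue measure of $\{z\in[0,1]:\Delta(g,z)>\alpha\}$. The function $y$ is Borel by Fubini's theorem. By monotonicity, $\Delta(g,z)>\alpha$ for $z<y(g)$ and $\Delta(g,z)\le\alpha$ for $z>y(g)$. As in \eqref{Eq:Myopic}, $r(g,1)-r(g,z)\le\alpha$ for $z>y(g)$ and for $z=1$. By continuity of $r$ this also holds at $z=y(g)$. This gives \eqref{Eq:Bounds}, and it gives $\Delta(g,y(g))\le2\alpha$ because $0\le\K u\le\alpha$.

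\emph{Optimality.} Inequalities \eqref{Eq:Step} and \eqref{Eq:Sum} hold for every policy as before, and all expectations are finite. Under $\cP_y$, \eqref{Eq:Step} is an equality unless $z_t=y(g_t)$, in which case its slack is $(\Delta(x_t)-\alpha)^+\le\alpha$. For $t\ge1$ that event has probability zero, because $x_t$ has a density. So $\cP_y$ satisfies \eqref{Eq:Sum} with slack at most $\alpha$, and $R_T(\cP)\le R_T(\cP_y)+2\alpha$ follows. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{Prop:Finite}}\label{App:Finite}
Put $B:=(\alpha+\rho)/p$, and let $\cC$ be the set of functions $u:\hX\to[\alpha-B,\alpha]$ that are nonincreasing in $z$. With $W_u$ as in \eqref{Eq:K}, define
\[
\overline W_u(g):=\E_\epsilon[W_u(g,\epsilon)],\qquad(\Phi u)(g,z):=\min\{\alpha,\ \overline W_u(g)-W_u(g,z)\}.
\]
For $u\in\cC$, the function $W_u(g,\cdot)$ is nondecreasing and varies by at most $\rho+B$. Thus for $z\in\hZ$ the difference $W_u(g,\epsilon)-W_u(g,z)$ is always at least $-(\rho+B)$, and it is nonnegative with probability at least $p$. It follows that
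\[
\overline W_u(g)-W_u(g,z)\ge-(1-p)(\rho+B)\ge pB-\rho-B=\alpha-B .
\]
So $\Phi$ maps $\cC$ continuously into itself, and Brouwer's theorem gives a fixed point $u$.

Let $y(g)$ be the least $z\in\hZ\cup\{1\}$ with $W_u(g,z)\ge\overline W_u(g)-\alpha$. The point $z=1$ qualifies, by monotonicity. The optimality part of Appendix~\ref{App:Main} now applies with $\overline W_u(g)$ in place of $W(g,1)$. The last term of \eqref{Eq:Sum} lies in an interval of length $B$, which gives $R_T(\cP)\le R_T(\cP_y)+B$. \hfill$\blacksquare$

\end{document}
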